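\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\oo}{\mathcal{O}}
\DeclareMathOperator{\tr}{tr}

\title{Resilience Revisited: Short Proofs for Mean Estimation\\ with Arbitrary Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the two theorems on which Steinhardt, Charikar, and Valiant base efficient robust mean estimation in general norms. The first says that a resilient set in a strongly convex norm has a large core with bounded variance. We read off such a core from the maximizer of one function on the cube. The second, their main algorithmic theorem, recovers the mean of a set with bounded variance even when most of the data are outliers. We prove it by solving one convex program and outputting a weighted average; the analysis consists of two comparisons with feasible points and the Cauchy--Schwarz inequality. This proof also removes the theorem's strong convexity hypothesis. A separate short argument attains the optimal dependence on the fraction of good points, which those authors left open.
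\end{abstract}

\section{Introduction}

How much machinery does it take to estimate a mean when an adversary has supplied some, or even most, of the data? Efficient estimators in high dimensions have been known for a decade \citep{dkklms16,lrv16,csv17}. They typically remove outliers over many rounds, and when outliers form a majority they also need a clustering or dimension reduction stage. In this paper we show that the guarantees of \citet{scv18}, henceforth SCV, can be obtained with neither.

SCV describe the problem as a game. Alice takes a set of good points with mean $\mu$ and hides it among points of her own choosing. Bob sees the resulting list $x_1,\ldots,x_n\in\bR^d$, but not the set $S\subseteq[n]$ of good indices, and he must estimate $\mu$ in a given norm $\|\cdot\|$. We write
\[
s=|S|=\alpha n=(1-\epsilon)n .
\]
If $\epsilon$ is small, Bob should always succeed. If $\alpha$ is small, Alice can plant about $1/\alpha$ translates of the good set, so Bob aims to succeed with probability $\Omega(\alpha)$. Given unlimited time, he can win under conditions of the following kind.

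\begin{definition}[Resilience]
The set $S$ is \emph{$(\sigma,\delta)$-resilient} around a point $\mu$ (not necessarily its mean) if $\|\frac{1}{|T|}\sum_{i\in T}(x_i-\mu)\|\le\sigma$ for every $T\subseteq S$ with $|T|\ge(1-\delta)|S|$.
\end{definition}

To make Bob efficient, SCV prove the two theorems of their Section~1.3. One passes from resilience to bounded variance, and the other from bounded variance to an algorithm. We state both below, in the slightly stronger forms that our proofs give.

\subsection{From Resilience to Bounded Variance}

Let $\|\cdot\|_*$ be the dual norm. A set $S$ has \emph{variance at most $\sigma_0^2$} around $\mu$ if $\frac1{|S|}\sum_{i\in S}\langle x_i-\mu,v\rangle^2\le\sigma_0^2\|v\|_*^2$ for all $v$. The norm is \emph{$\gamma$-strongly convex} if
\[
\|x+y\|^2+\|x-y\|^2\ge 2\|x\|^2+2\gamma\|y\|^2\qquad\text{for all }x,y\in\bR^d .
\]

\begin{theorem}\label{thm:core}
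Let $S$ be $(\sigma,\frac12)$-resilient around $\mu$ in a $\gamma$-strongly convex norm. Then some $S_0\subseteq S$ with $|S_0|\ge\frac12|S|$ satisfies
\begin{equation}\label{eq:core}
\sum_{i\in S_0}\langle x_i-\mu,v\rangle^2\le\frac{18\sigma^2|S|}{\gamma}\|v\|_*^2\qquad\text{for all }v .
\end{equation}
In particular, $S_0$ has variance at most $36\sigma^2/\gamma$ around $\mu$.
\end{theorem}

The corresponding bound in SCV is $288\sigma^2/\gamma$.

\subsection{Efficient Algorithms in General Norms}

The algorithm accesses the norm through the same oracle as in SCV.

\begin{assumption}[$\kappa$-Approximability]\label{ass}
Linear functions can be maximized in polynomial time over a convex set $\sP$ of positive semidefinite (PSD) matrices that satisfies, for every PSD matrix $Q$,
\[
\sup_{\|v\|_*\le1}v^\top Qv\;\le\;\sup_{M\in\sP}\langle Q,M\rangle\;\le\;\kappa\sup_{\|v\|_*\le1}v^\top Qv .
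\]
\end{assumption}

As in SCV, the parameters $\alpha$, $\sigma_0$ and $\kappa$ are given to the algorithm. The main theorem is the following.

\begin{theorem}\label{thm:alg}
Let Assumption~\ref{ass} hold, and let $S\subseteq[n]$ have size $\alpha n=(1-\epsilon)n$ and variance at most $\sigma_0^2$ around its mean $\mu$.
\begin{enumerate}
\item[(a)] If $\epsilon\le\frac14$, a deterministic polynomial-time algorithm finds $\hat\mu$ with $\|\hat\mu-\mu\|\le8\sigma_0\sqrt{\kappa\epsilon}$.
\item[(b)] For any $\alpha>0$, a randomized polynomial-time algorithm finds $\hat\mu$ such that $\|\hat\mu-\mu\|\le8\sigma_0\sqrt\kappa/\alpha$ with probability at least $\alpha/4$.
\end{enumerate}
\end{theorem}

For part (b), SCV also assume $\gamma$-strong convexity, and their error is $\oo(\sigma_0\sqrt{\kappa/\gamma}/\alpha)$. Since $\gamma\le1$ for every norm, Theorem~\ref{thm:alg} contains their statement. They suggest that $1/\alpha$ can be improved to $1/\sqrt\alpha$ in general norms. An independent argument, not needed for the two theorems above, confirms this.

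\begin{theorem}\label{thm:sharp}
In the setting of Theorem~\ref{thm:alg}, a randomized polynomial-time algorithm finds $\hat\mu$ such that $\|\hat\mu-\mu\|\le10\sigma_0\sqrt{\kappa/\alpha}$ with probability at least $\alpha/8$.
\end{theorem}

The rate $1/\sqrt\alpha$ is optimal already for the $\ell_2$-norm \citep{dks18}.

\paragraph{Applications.}
Suppose that $S$ is only $(\sigma,\frac12)$-resilient around $\mu$, in a $\gamma$-strongly convex norm satisfying Assumption~\ref{ass}. Take any $\lceil s/2\rceil$ points of $S_0$ as the good set. By \eqref{eq:core}, they have variance at most $36\sigma^2/\gamma$ around $\mu$, and hence around their own mean. That mean is within $\sigma$ of $\mu$ by resilience. So with probability $\Omega(\alpha)$, Theorem~\ref{thm:alg} gives error $\oo(\sigma\sqrt{\kappa/\gamma}/\alpha)$ and Theorem~\ref{thm:sharp} gives error $\oo(\sigma\sqrt{\kappa/(\gamma\alpha)})$. For the $\ell_p$-norm with $1<p\le2$, we have $\gamma=p-1$ and, by \citet{nes98}, $\kappa=\pi/2$. The bound $\oo(\sigma/(\alpha(p-1)))$ of SCV thus improves to $\oo(\sigma/\sqrt{\alpha(p-1)})$.

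\subsection{Summary of the Simplifications, and Roadmap}

SCV prove Theorem~\ref{thm:core} by relaxing and rounding an integer program. They bound the relaxation using the minimax theorem, Khintchine's inequality, the duality between strong convexity and smoothness, and an induction over random signs. We use none of these. We apply the definition of strong convexity once, at the maximizer of a function on the cube.

Their proof of Theorem~\ref{thm:alg} solves a sequence of saddle point problems and downweights points between rounds, subject to an invariant. It then truncates the singular values of a weight matrix, corrects the truncation by a matrix inverse, and applies an inequality for low-rank operators into strongly convex spaces. We instead put weights on \emph{pairs} of points. The second moment of the differences $x_i-x_j$ is linear in these weights and involves no unknown center, so it can be controlled by a single convex program. A penalty on unused weight ensures that $S$ is represented in the solution. No outlier removal or spectral step remains, and both parts of the theorem come from the same solution and the same lemma. The only outside result we use is that convex programs can be solved in polynomial time, which SCV need in each round.

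\paragraph{Roadmap.}
Sections~\ref{sec:core}, \ref{sec:alg} and \ref{sec:sharp} prove Theorems~\ref{thm:core}, \ref{thm:alg} and \ref{thm:sharp}, respectively. One lemma for Theorem~\ref{thm:sharp} is deferred to Appendix~\ref{sec:design}. We do not revisit the other results of SCV, such as larger cores, finite-sample bounds and low-rank recovery.

\subsection{Related Work}

For small $\epsilon$, the simplest earlier proofs that we know analyze the filter of \citet{dkklms16}. See \citet{ste18}, who also treats general norms, and \citet{dk19,hlz20,zjs20}. These proofs are already fairly short, but they must track a moving center, through an invariant, a regret bound or a study of stationary points. Here one comparison with a feasible point does that work. Our final Cauchy--Schwarz step in part (a) is the standard one from this literature.

For small $\alpha$ and the $\ell_2$-norm, optimal or nearly optimal errors were obtained by \citet{csv17,cmy20,dkk20,dkklt21}. The last of these introduces SIFT, an algorithm designed for simplicity, which combines filtering with PCA and whitening and has an analysis of about five pages. Several of these algorithms are much faster than ours.

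The closest precedent for Section~\ref{sec:alg} is the difference-of-pairs filter of \citet{dkkpp22}. That paper also removes the unknown mean by taking differences, and it also looks at the neighbors of a random point. It filters the pairs iteratively, builds a graph of common neighbors, and prunes a neighborhood to a clique. Our argument shows that, for second moments, the plain average of a weighted neighborhood suffices. Capped row weights, and their comparison with uniform weights on $S$, come from SCV. Choosing the objective of a convex program so as to force weight onto the good points goes back to the sum-of-squares algorithms of \citet{kkk19} and \citet{ry20}.

Up to constants, Theorem~\ref{thm:core} is also a consequence of classical factorization theorems. See \citet[Proposition~2.3]{tro09} for the Euclidean case and \citet[Lemma~7.7]{rv06} for spaces of type~2. That route again rests on a separation argument and a Khintchine-type inequality. Perturbing an extremizer to second order is reminiscent of the proof of the noncommutative Grothendieck inequality by \citet{haa85}. We have not seen the penalized maximization of Section~\ref{sec:core} elsewhere.

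Finally, Section~\ref{sec:sharp} combines randomized filtering \citep{dk19} with ridge leverage scores \citep{am15}, which play the role of the whitened scores in SIFT. It handles general norms through the determinant maximization of \citet{kw60}, carried out by the usual ascent method for optimal designs \citep[see][]{kha96}.

\section{Powering up Resilience: A Core from a Maximizer on the Cube}\label{sec:core}

In this section we prove Theorem~\ref{thm:core}. Strong convexity makes the squared norm curve upward, while no function curves upward at an interior maximum. We therefore arrange for a maximum that is interior in at least half of the coordinates.

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Let $X$ have columns $x_i-\mu$ for $i\in S$. A vector $a\in\{-1,1\}^S$ takes its majority sign on a set $T$ with $|T|\ge s/2$, so resilience gives
\[
\|Xa\|=\Big\|2\sum_{i\in T}(x_i-\mu)-\sum_{i\in S}(x_i-\mu)\Big\|\le3\sigma s .
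\]
By convexity, $\|Xa\|\le3\sigma s$ on the whole cube $[-1,1]^S$. We may assume $\sigma>0$, since otherwise $X=0$.

Set $\lambda=18\sigma^2s$, let $a$ maximize
\[
\Phi(a)=\|Xa\|^2-\lambda\|a\|_2^2
\]
over $[-1,1]^S$, and let $S_0=\{i\in S:|a_i|<1\}$. From $\Phi(a)\ge\Phi(0)=0$ we get $\|a\|_2^2\le 9\sigma^2s^2/\lambda=s/2$. Hence $|S_0|\ge s/2$.

If $b$ is supported on $S_0$ and small enough, then $a\pm b$ lie in the cube, and
\[
0\stackrel{(i)}{\ge}\Phi(a+b)+\Phi(a-b)-2\Phi(a)\stackrel{(ii)}{\ge}2\gamma\|Xb\|^2-2\lambda\|b\|_2^2 .
\]
Here (i) is maximality and (ii) is strong convexity. By scaling, $\|Xb\|\le\sqrt{\lambda/\gamma}\,\|b\|_2$ for every $b$ supported on $S_0$. Choosing $b_i=\langle x_i-\mu,v\rangle$ for $i\in S_0$ gives
\[
\|b\|_2^2=\langle Xb,v\rangle\le\sqrt{\lambda/\gamma}\,\|b\|_2\|v\|_* .
\]
Thus $\|b\|_2^2\le(\lambda/\gamma)\|v\|_*^2$, which is \eqref{eq:core}.
\end{proof}

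\section{Efficient Recovery with One Convex Program}\label{sec:alg}

We now prove Theorem~\ref{thm:alg}. From here on, let $K=\kappa\sigma_0^2\ge\sigma_0^2$, and assume $K>0$.\footnote{If $\sigma_0=0$, the good points all equal $\mu$. It then suffices to pick uniformly among the at most $1/\alpha$ values that occur at least $s$ times. There is only one such value when $\alpha>\frac12$.}

\subsection{The Algorithm}

Each point $i$ will spread up to one unit of weight over at least $s$ partners, and will pay for any weight it leaves unused. For a nonnegative $n\times n$ matrix $W$, define its row sums and its \emph{energy} by
\[
r_i=\sum_jW_{ij},\qquad E(W)=\sup_{M\in\sP}\sum_{i,j}W_{ij}(x_i-x_j)^\top M(x_i-x_j).
\]
The energy is a supremum of linear functions with nonnegative coefficients. It is therefore convex, subadditive, and nondecreasing in each entry. The algorithm is as follows.

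\begin{enumerate}
\item Find a feasible $W$ whose value is within $Ks$ of the optimum of
\begin{equation}\label{eq:program}
\begin{aligned}
\text{minimize}\quad&E(W)+6K\sum_{i=1}^n(1-r_i)\\
\text{subject to}\quad&0\le W_{ij}\le r_i/s\ \ \forall i,j,\qquad r_i\le1\ \ \forall i,\qquad \textstyle\sum_ir_i\ge s .
\end{aligned}
\end{equation}
\item Let $R=\sum_ir_i$. For part (a), output $\hat\mu=\frac1R\sum_ir_ix_i$. For part (b), pick $i$ with probability $r_i/R$ and output the row average $y_i=\frac1{r_i}\sum_jW_{ij}x_j$.
\end{enumerate}

Given values and subgradients, the ellipsoid method minimizes a convex function over an explicit polytope to additive error $\eta$, in time polynomial in the input size and $\log(1/\eta)$ \citep{gls88}. Assumption~\ref{ass} supplies a maximizing $M$, and hence both the value of $E$ and a subgradient. So the algorithm runs in polynomial time.

\subsection{Analysis}

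Given $v$ with $\|v\|_*\le1$, we write $f_i=\langle x_i-\mu,v\rangle$. By hypothesis,
\begin{equation}\label{eq:good}
\sum_{i\in S}f_i=0,\qquad\sum_{i\in S}f_i^2\le\sigma_0^2s\le Ks .
\end{equation}
The next lemma says that the good points use much of their weight, and that points paired with good points have small second moment around $\mu$.

\begin{lemma}\label{lem:pairs}
The matrix $W$ from step 1 satisfies $\sum_{i\in S}r_i\ge s/2$. Moreover, whenever $\|v\|_*\le1$,
\begin{equation}\label{eq:pairs}
\sum_{i=1}^n\sum_{j\in S}W_{ij}f_i^2\le14Kn\qquad\text{and}\qquad\sum_{i\in S}\sum_{j=1}^nW_{ij}f_j^2\le14Kn .
\end{equation}
\end{lemma}

\begin{proof}
Let $W^S$ equal $1/s$ on $S\times S$ and $0$ elsewhere. It is feasible, and $\sum_{i,j}W^S_{ij}(f_i-f_j)^2=2\sum_{i\in S}f_i^2\le2\sigma_0^2s$ by \eqref{eq:good}. Assumption~\ref{ass} therefore gives $E(W^S)\le2Ks$.

Replace the rows of $W$ indexed by $S$ with those of $W^S$. The new matrix is feasible and entrywise at most $W+W^S$, so the energy rises by at most $2Ks$. The penalty falls by $6K\sum_{i\in S}(1-r_i)$. By near-optimality this fall is at most $3Ks$, which means $\sum_{i\in S}r_i\ge s/2$.

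Comparing $W$ with $W^S$ itself gives
\[
\sum_{i,j}W_{ij}(f_i-f_j)^2\le E(W)\le2Ks+6K(n-s)+Ks\le6Kn .
\]
All entries of $W$ are at most $1/s$, so all row and column sums are at most $n/s$. Using $f_i^2\le2(f_i-f_j)^2+2f_j^2$ and \eqref{eq:good}, the first sum in \eqref{eq:pairs} is at most $12Kn+2(n/s)Ks=14Kn$. The same argument with $i$ and $j$ exchanged bounds the second sum.
\end{proof}

The two parts of the theorem follow from the two bounds in \eqref{eq:pairs}.

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
\textbf{Few outliers.} If $\epsilon\le\frac14$, there are at most $s/3$ outliers. Since $W_{ij}\le r_i/s$, every row has $\sum_{j\in S}W_{ij}\ge\frac23r_i$. The first bound in \eqref{eq:pairs} thus gives $\sum_ir_if_i^2\le21Kn$. Also, $R\ge s$ implies $\sum_{i\in S}(1-r_i)\le\sum_{i\notin S}r_i\le\epsilon n$. Therefore
\[
R\,\langle\hat\mu-\mu,v\rangle\stackrel{(i)}{=}\sum_{i\notin S}r_if_i-\sum_{i\in S}(1-r_i)f_i\stackrel{(ii)}{\le}\sqrt{\epsilon n}\,\big(\sqrt{21Kn}+\sqrt{Kn}\big).
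\]
Here (i) uses $\sum_{i\in S}f_i=0$, and (ii) is Cauchy--Schwarz applied to each sum. Dividing by $R\ge\frac34n$ and maximizing over $v$ gives $\|\hat\mu-\mu\|\le8\sqrt{K\epsilon}$, which proves (a).

\medskip\noindent\textbf{Many outliers.} Let $c_j=\sum_{i\in S}W_{ij}$, so that the second bound in \eqref{eq:pairs} reads $\sum_jc_jf_j^2\le14Kn$. Rows with $r_i=0$ and columns with $c_j=0$ contribute nothing below, and we omit them. For $i\in S$,
\[
r_i\langle y_i-\mu,v\rangle^2=\frac1{r_i}\Big(\sum_jW_{ij}f_j\Big)^2\stackrel{(i)}{\le}14Kn\sum_j\frac{W_{ij}^2}{r_ic_j}\stackrel{(ii)}{\le}\frac{14K}{\alpha}\sum_j\frac{W_{ij}}{c_j}.
\]
Here (i) is Cauchy--Schwarz and (ii) is the constraint $W_{ij}\le r_i/s$. The right side does not depend on $v$, so it also bounds $r_i\|y_i-\mu\|^2$. Summing over $i\in S$, and using $\sum_{i\in S}W_{ij}/c_j=1$ for each column, we obtain
\[
\sum_{i\in S}r_i\|y_i-\mu\|^2\le\frac{14Kn}{\alpha}=\frac{14Ks}{\alpha^2}.
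\]
So the indices $i\in S$ with $\|y_i-\mu\|>8\sqrt K/\alpha$ carry total weight at most $\frac{14}{64}s<\frac s4$. By Lemma~\ref{lem:pairs}, the other indices of $S$ carry weight at least $s/4$. Since $R\le n$, one of them is picked with probability at least $\alpha/4$, which proves (b).
\end{proof}

\section{Extension: The Optimal Dependence on $\alpha$}\label{sec:sharp}

The proofs of the two theorems of SCV are now complete. In this section we prove Theorem~\ref{thm:sharp}, at the price of bringing back an outlier removal loop.

For a nonempty set $U\subseteq[n]$ of active points and a matrix $M\in\sP$, define
\[
X=[x_i]_{i\in U},\quad G_M=\frac{X^\top MX}{Ks},\quad A=I+G_M,\quad H=A^{-1}G_M=I-A^{-1},\quad D=\tr H .
\]
Note that $0\preceq H\prec I$. For a suitable $M$, the single quadratic form $A$ controls the norm.

\begin{lemma}\label{lem:design}
In polynomial time one can find $M\in\sP$ such that $\|Xu\|^2\le Ks(D+1)\,u^\top Au$ for all $u\in\bR^U$.
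\end{lemma}

The proof is in Appendix~\ref{sec:design}. The algorithm starts from $U=[n]$ and runs as follows.
\begin{enumerate}
\item Compute $M$ as in Lemma~\ref{lem:design}.
\item If $D>8/\alpha$, delete one index from $U$, choosing $i$ with probability $H_{ii}/D$, and return to step 1.
\item Otherwise, output $Xh_i$ for a uniformly random $i\in U$, where $h_i=He_i$ is the $i$th column of $H$.
\end{enumerate}
Since $D<|U|$, the set $U$ never becomes empty, and there are at most $n$ rounds.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Fix a round. We have $Ah_i=G_Me_i$ and $G_M-G_MA^{-1}G_M=H$. Completing the square therefore gives, for every $p\in\bR^U$,
\begin{equation}\label{eq:square}
H_{ii}+(h_i-p)^\top A(h_i-p)=(e_i-p)^\top G_M(e_i-p)+\|p\|_2^2 .
\end{equation}
Suppose that $T=S\cap U$ is nonempty. Take $p$ uniform on $T$, so that $Xp$ is the mean $\mu_T$ of $T$, and sum \eqref{eq:square} over $i\in T$. For $\|v\|_*\le1$ we have $\sum_{i\in T}\langle x_i-\mu_T,v\rangle^2\le\sum_{i\in T}\langle x_i-\mu,v\rangle^2\le\sigma_0^2s$. By Assumption~\ref{ass}, the first terms on the right thus sum to at most $1$. The second terms sum to exactly $1$. Applying Lemma~\ref{lem:design} on the left, we get
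\begin{equation}\label{eq:both}
\sum_{i\in T}H_{ii}+\frac{1}{Ks(D+1)}\sum_{i\in T}\|Xh_i-\mu_T\|^2\le2 .
\end{equation}

\noindent\textbf{Outlier removal.} By \eqref{eq:both}, each deletion removes a good point with conditional probability at most $2/D\le\alpha/4$. The expected number of good points deleted is then at most $\alpha n/4=s/4$. So with probability at least $\frac12$, the last round has $|T|\ge s/2$.

\medskip\noindent\textbf{The output.} Condition on such a last round. Since $D+1\le9/\alpha$, inequality \eqref{eq:both} gives $\sum_{i\in T}\|Xh_i-\mu_T\|^2\le18Ks/\alpha$. At most $s/4$ of these terms exceed $72K/\alpha$, so at least $s/4$ do not. Cauchy--Schwarz and \eqref{eq:good} also give $\|\mu_T-\mu\|^2\le Ks/|T|\le2K$. With conditional probability at least $\alpha/4$, the error is therefore at most $\sqrt{72K/\alpha}+\sqrt{2K}\le10\sqrt{K/\alpha}$.
\end{proof}

\appendix

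\section{Proof of Lemma~\ref{lem:design}}\label{sec:design}

Let $m=|U|$ and $\eta=1/(2m^2)$. Start from any $M\in\sP$, and use the oracle to find $N\in\sP$ maximizing the linear function $\tr(A^{-1}G_N)$.

If the maximum is at most $D+1$, we stop. The trace of a PSD matrix bounds its largest eigenvalue, so $G_N\preceq(D+1)A$ for all $N\in\sP$. Assumption~\ref{ass} with $Q=(Xu)(Xu)^\top$ then gives
\[
\|Xu\|^2\le Ks\sup_{N\in\sP}u^\top G_Nu\le Ks(D+1)\,u^\top Au .
\]

Otherwise, we replace $M$ by $(1-\eta)M+\eta N$ and repeat. Since $\tr A^{-1}=m-D$, the PSD matrix $B=A^{-1/2}(I+G_N)A^{-1/2}$ has trace greater than $m+1$. The update multiplies $\det A$ by
\[
\det\big((1-\eta)I+\eta B\big)\stackrel{(i)}{\ge}(1-\eta)^{m-1}(1-\eta+\eta\tr B)\ge\big(1-(m-1)\eta\big)(1+m\eta)\ge1+\frac\eta2 .
\]
In (i) we expand the product over the eigenvalues of $B$ and keep the terms of degree at most one in them.

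Let $L=1+\kappa\sum_i\|x_i\|^2/(Ks)$. Assumption~\ref{ass} gives $1+\tr G_M\le L$, and hence $1\le\det A\le L^m$, for every $M\in\sP$. The procedure thus stops after $\oo(m^3\log L)$ updates, which is polynomial in the input size. \qed

\end{document}
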